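# Iteration Complexity of Generalized Gauss-Newton Multiple Shooting, Single Shooting and Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Generalized Gauss-Newton (GGN) Hessian, multiple shooting, single shooting and differential dynamic programming (DDP) are known to share one local convergence rate. We show that their iteration counts are nevertheless sharply separated, even close to a solution. On a generic unstable system with growth factor $\rho$ and horizon $N$, single shooting needs $\Theta(\rho^N)$ iterations under the best descent step-size rule, while the other two methods need a number independent of $N$. For exact line search we also determine the leading constant. With a logarithmic state barrier of weight $\mu$, DDP needs $\Theta(1/\mu)$ iterations on an open class of problems, while multiple shooting needs a number independent of $\mu$.

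## I. Introduction

Multiple shooting (MS), single shooting (SS) and differential dynamic programming (DDP) are the standard Riccati-based solvers for the optimal control problem (OCP)

$$
\min_{x,u}\ \sum_{i=0}^{N-1} l_i(x_i,u_i)+l_N(x_N)\quad\text{s.t.}\quad x_0=\bar x_0,\quad x_{i+1}=f_i(x_i,u_i),\ \ i<N, \tag{1}
$$

with $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$, continuous dynamics and convex costs.

Their GGN variants solve the same quadratic subproblem and differ only in the forward sweep. MS accepts the linear prediction, SS simulates the system in open loop, and DDP simulates it in closed loop. Baumgärtner, Messerer and Diehl [1] proved that this choice has no effect on the asymptotic linear rate.

The rate therefore cannot tell which method to use, although experience says that the choice matters, above all for unstable systems [2]. A proof of this needs lower bounds on the number of iterations. To be relevant, such bounds should hold for ordinary problems and should not depend on how the step size is chosen.

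### A. Contribution & Outline

We prove lower bounds of this kind together with matching upper bounds. For a fixed small initial error and a fixed, sufficiently smaller tolerance, the iteration counts are as follows.

| | MS | DDP | SS |
|---|---|---|---|
| Unstable dynamics, $N\to\infty$ | $O(1)$ | $O(1)$ | $\Theta(\rho^N)$ |
| Active state barrier, $\mu\to0$ | $O(1)$ | $\Theta(1/\mu)$ | not analyzed |

- Theorem 1 gives the first row. Near an unstable equilibrium it applies to an open and dense set of initial error directions, unless the dominant mode can be linearized to second order without feedback (Corollary 1, Proposition 2).
- Theorem 2 gives the asymptotic iteration count of SS with exact line search, including the constant.
- Theorem 3 shows that, for reinforcing nonlinearities, other search directions can at best halve the exponent.
- Theorem 4 gives the second row, under a sign condition on the curvature of the dynamics.

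Section II fixes the methods, and Section III contains the analysis. Section IV discusses its scope. Section V verifies the hypotheses for the benchmark system of [1].

### B. Related Work

DDP is due to Mayne [3], and its Gauss-Newton variant is known as iLQR [4]. Direct multiple shooting is due to Bock and Plitt [5]. The common local rate is characterized in [1], [6].

Albersmeyer and Diehl [7] compared the quadratic contraction constants of lifted and unlifted Newton methods on a model problem. We borrow their term *reinforcing nonlinearities*. Giftthaler et al. [2] compared the forward sweeps experimentally.

Existing results on the horizon dependence are mainly upper bounds. Ribeiro et al. [8] bound the smoothness constants of SS objectives by exponentials in $N$. Roulet et al. [9] bound the complexity of regularized SS and DDP. Pfrommer et al. [10] show that stabilizing feedback removes exponential factors from such estimates. These bounds do not show that SS is actually slow.

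Horizon-independent estimates based on exponential decay of sensitivities are well established, see e.g. [11]. Lemma 2 and Proposition 1 are of this type and serve only as a baseline. The proof of Lemma 2 uses the weighting argument of Combes and Thomas [12]. Our upper bounds use damping rules of the classical type in [13].

The closest lower bound is by Jarre [14]. He showed that piecewise linear descent paths for a version of Nesterov's Chebyshev-Rosenbrock function need exponentially many segments, and Theorem 3 adopts this viewpoint. Yudin and Gasnikov [15] give worst-case lower bounds for Gauss-Newton-type methods. Both works concern specially constructed functions, whereas our bounds hold for every problem that meets a checkable curvature condition. Wright [16] studied why a single primal Newton barrier step can be infeasible.

## II. Optimal Control Problem and Numerical Methods

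Write $w=(w_0,\dots,w_N)$ with $w_i=(x_i,u_i)$ and $w_N=x_N$. For a vector $v$ of this shape, $v_i^x$ and $v_i^u$ are its state and control parts. We use $|\cdot|$ for the Euclidean and spectral norms, and $\|v\|_p$ for the $\ell^p$ norm of $(|v_i|)_i$. Let $V$ be the objective of (1), let $M(w)=\nabla^2V(w)$, and let $F(w)$ stack $\bar x_0-x_0$ and the residuals $f_i(w_i)-x_{i+1}$.

At an iterate $w$, all three methods compute the GGN step

$$
d=d(w)=\arg\min_{d}\ \nabla V(w)^\top d+\tfrac12d^\top M(w)d\quad\text{s.t.}\quad F(w)+F'(w)d=0 . \tag{2}
$$

The Riccati recursion for (2), with $[A_i\ B_i]=f_i'(w_i)$, also yields cost-to-go matrices $P_i$ and gains $K_i$. For a step size $\alpha\in[0,1]$, the next iterate is

$$
w^+=w+\alpha d+\delta . \tag{3}
$$

MS takes $\delta=0$. SS and DDP start from a feasible $w$, set $\delta_i^u=G_i\delta_i^x$, and determine $\delta^x$ by requiring $w^+$ to be feasible. Here $G_i=0$ for SS and $G_i=K_i$ for DDP. These are the line-search variants in [1, Sec. IV].

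Inserting (3) into the dynamics gives

$$
\delta^x_0=0,\qquad \delta^x_{i+1}=\tilde A_i\delta^x_i+g_i, \tag{4}
$$

where

$$
g_i=f_i(w_i+\alpha d_i)-f_i(w_i)-\alpha f_i'(w_i)d_i,\qquad 
\tilde A_i=\int_0^1 f_i'(w_i+\alpha d_i+t\delta_i)\,dt\begin{bmatrix}I\\G_i\end{bmatrix}.
$$

The $g_i$ are the gaps that MS would leave open.

Let $(w^*,\lambda^*)$ be a KKT point. Put $e=w-w^*$, $\mathcal L=V+\lambda^{*\top}F$, $M=M(w^*)$, $E=\nabla^2\mathcal L(w^*)-M$ and $T=\ker F'(w^*)$. By [1, Thm. 2], the common local rate is the smallest $\kappa$ with

$$
|h^\top Eh|\le\kappa\,h^\top Mh\qquad\text{for all }h\in T. \tag{5}
$$

We index iterations by superscripts, and set $t_k=\sum_{j<k}\alpha_j$ and $\Phi(n,i)=A^*_{n-1}\cdots A^*_i$.

## III. Complexity Analysis

**Assumption 1.** There are constants $L\ge1$, $\bar\kappa<1$ and $\rho>1$ with the following properties.

- (a) On the ball of radius $1/L$ around $w_i^*$, the functions $f_i,l_i$ are $C^3$, their derivatives of orders one to three are bounded by $L$, and $\nabla^2l_i\succeq I/L$. Moreover $|\lambda_i^*|\le L$.
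- (b) There are gains with $|\bar K_i|\le L$ such that any product of $m$ consecutive matrices $A_i^*+B_i^*\bar K_i$ has norm at most $Le^{-m/L}$.
- (c) $\kappa\le\bar\kappa$.
- (d) $|\Phi(n,i)|\le L\rho^{n-i}$ for $i\le n$.

Until the end of Section III-A, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $L,\bar\kappa,\rho$. In particular, they are independent of $N$.

**Lemma 1.** *Suppose $|D_{n-1}\cdots D_i|\le L\gamma^{n-i}$ for all $i\le n$, with $\gamma>0$. Replacing each $D_j$ by $D_j+\Delta_j$ changes this product by at most*

$$
L\gamma^{n-i}\Big(\exp\Big(L\gamma^{-1}\sum_{j=i}^{n-1}|\Delta_j|\Big)-1\Big).
$$

*Proof.* Expand the product. A term containing the perturbations with indices in a set $S\neq\emptyset$ has norm at most $L\gamma^{n-i}\prod_{j\in S}(L|\Delta_j|/\gamma)$. Sum over $S$. ∎

**Lemma 2.** *There are constants $\kappa_1\in(0,1)$ and $\beta\in(0,\frac12\log\rho]$, independent of $N$, and a block matrix $J$ such that, for $\|e\|_1\le c$ and $p\in\{1,2,\infty\}$,*

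$$
|(J^k)_{ij}|\le C\kappa_1^ke^{-2\beta|i-j|},\qquad \|d-(J-I)e\|_p\le C\|e\|_\infty\|e\|_p . \tag{6}
$$

*Proof.* Let $\mathcal K(w)$ be the KKT matrix of (2), which is block tridiagonal when ordered by stages, and let $\mathcal K=\mathcal K(w^*)$. Linear simulation with the gains $\bar K_i$ gives a right inverse of $F'(w^*)$ of norm at most $C$. The Schur complement $F'M^{-1}F'^\top$ is therefore uniformly positive definite, and $\|\mathcal K^{-1}\|_2\le C$.

Let $H$ be the primal block of $\mathcal K^{-1}$, and set $J=-HE$. The range of $J$ lies in $T$. On $T$, the map $J$ is self-adjoint for the $M$-inner product and has norm $\kappa$ by (5). Hence $\|J^m\|_2\le1/4$ for some $m\le C$.

Let $W=\operatorname{diag}(e^{\pm2\beta i}I)$. Tridiagonality gives $\|W\mathcal KW^{-1}-\mathcal K\|_2\le C\beta$. Since $W$ commutes with $E$, it follows that $\|WJW^{-1}-J\|_2\le C\beta$ for small $\beta$. Fix $\beta$ so small that $\|WJ^mW^{-1}\|_2\le1/2$. Then $\|WJ^kW^{-1}\|_2\le C2^{-k/m}$ for both signs, which is the first claim. In the same way $|(\mathcal K^{-1})_{ij}|\le Ce^{-2\beta|i-j|}$, so $\|\mathcal K^{-1}\|_p\le C$.

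Let $\lambda$ be the multiplier of (2). Stagewise Taylor expansion of the optimality conditions gives, in $\ell^p$,

$$
\mathcal K(w)\begin{bmatrix}e+d\\ \lambda-\lambda^*\end{bmatrix}=-\begin{bmatrix}Ee\\0\end{bmatrix}+O(\|e\|_\infty\|e\|_p). \tag{7}
$$

As $\|\mathcal K(w)-\mathcal K\|_p\le C\|e\|_\infty$, the second claim follows. ∎

The norm $\|v\|_{p,*}=\sup_{k\ge0}\kappa_1^{-k}\|J^kv\|_p$ is uniformly equivalent to $\|v\|_p$, and $J$ contracts it by $\kappa_1$. For $\|e\|_1\le c$ we thus have

$$
c\|e\|_p\le\|d\|_p\le C\|e\|_p,\qquad \|e+\alpha d\|_{p,*}\le(1-c\alpha)\|e\|_{p,*}. \tag{8}
$$

**Proposition 1.** *For $\|e\|_1\le c$, MS and DDP satisfy $\|e^+\|_{1,*}\le(1-c\alpha)\|e\|_{1,*}$. With full steps, both reach $\|e^k\|_1\le\mathrm{tol}<1$ within $C(1+\log(1/\mathrm{tol}))$ iterations.*

*Proof.* For MS this is (8). For DDP, Lemma 1 shows that the gains $\bar K_i$ also stabilize the linearization at $w$. Hence $I/L\preceq P_i\preceq CI$. The Riccati recursion gives

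$$
P_i\succeq (I+K_i^\top K_i)/L+(A_i+B_iK_i)^\top P_{i+1}(A_i+B_iK_i).
$$

So the $K_i$ are bounded, and products of the $A_i+B_iK_i$ decay exponentially, uniformly in $N$.

Suppose $\sum_{i<n}|\delta_i|\le1/(2L)$. Then $\sum_{i<n}|\tilde A_i-A_i-B_iK_i|\le C$, so by Lemma 1 products of the $\tilde A_i$ with $i<n$ also decay exponentially. Now (4) gives

$$
\sum_{i\le n}|\delta_i|\le C\sum_i|g_i|\le C\alpha^2\|d\|_1^2\le 1/(2L).
$$

By induction on $n$, $\|\delta\|_1\le C\alpha^2\|d\|_1^2$. Combine this with (8). ∎

### A. Single Shooting vs. Multiple Shooting and DDP

The second-order open-loop response to a direction $h$ is

$$
\Omega_n(h)=\tfrac12\sum_{i<n}\Phi(n,i+1)\,f_i''(w_i^*)[h_i,h_i]. \tag{9}
$$

It is governed by the early stages of $h$. With the discounted norm $[v]=\sum_ie^{-\beta i}|v_i|$,

$$
|\Omega_n(h)-\Omega_n(h')|\le C\rho^n(\|h\|_\infty+\|h'\|_\infty)\,[h-h']. \tag{10}
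$$

Note that $[v]\le C\|v\|_\infty$, and that $[Jv]\le C[v]$ by (6). For SS we identify $\delta_i$ with $\delta_i^x$.

**Lemma 3.** *Consider an SS step with $\|e\|_1+\|d\|_1\le\eta\le c$. If $\sum_{i<n}|\delta_i|\le\eta$, then for all $j\le n$*

$$
|\delta_j-\alpha^2\Omega_j(d)|\le C\eta\rho^j\alpha^2\|d\|_\infty^2,\qquad \sum_{i\le j}|\delta_i|\le C\rho^j\alpha^2\|d\|_\infty^2 . \tag{11}
$$

*In particular, (11) holds for all $j\le N$ if $\rho^N\alpha^2\|d\|_\infty^2\le c\eta$.*

*Proof.* We have $\sum_{i<n}|\tilde A_i-A_i^*|\le2L\eta$. By Lemma 1, $\tilde A_{j-1}\cdots\tilde A_{i+1}=\Phi(j,i+1)+O(\eta\rho^{j-i})$. Also $g_i=\frac12\alpha^2f_i''(w_i^*)[d_i,d_i]+O(\eta\alpha^2|d_i|^2)$. Insert both into the solution of (4) and sum the geometric series. The last statement follows by induction on $n$. ∎

Let $r=\|e^0\|_\infty$. We call a feasible initial guess **$\theta$-curved** if its GGN step satisfies

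$$
|\Omega_n(d^0)|\ge\theta\rho^nr^2\qquad\text{for }1/\theta\le n\le N.
$$

This says that the gaps of the first step excite the instability. Section III-B shows that this is the typical case.

**Theorem 1.** *Let Assumption 1 hold, and let $\theta\in(0,1]$ and $\Lambda\ge1$. There are $c_0,r_0>0$, depending only on $L,\bar\kappa,\rho,\theta,\Lambda$, such that SS has the following properties for every feasible $w^0$ with $0<\|e^0\|_1\le r_0$.*

*(i) Let $w^0$ be $\theta$-curved, and let $\alpha_k\in[0,1]$ be any step sizes that keep $\|e^k\|_\infty\le\Lambda r$. Then*

$$
\|e^k\|_\infty\ge c_0r\qquad\text{for all }k\le c_0\rho^Nr .
$$

*(ii) For a sufficiently small constant $\zeta>0$, the rule $\alpha=\zeta/(1+\rho^N\|d\|_\infty)$ decreases the cost and keeps $\|e^k\|_\infty\le Cr$. It reaches $\|e^k\|_\infty\le\mathrm{tol}\le r$ within $C(1+\rho^Nr+\log(r/\mathrm{tol}))$ iterations.*

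The idea of (i) is that each step pushes the terminal state in the same direction by about $\rho^N\alpha_k^2r^2$, while a damped step undoes only about a fraction $\alpha_k$ of the earlier pushes. This bounds the sum of the $\alpha_k^2$. Bounding each step separately would give only $\rho^{N/2}$.

*Proof.* (i) Constants $C'$ may also depend on $\theta$ and $\Lambda$. We choose, in this order, $D=C\Lambda/\theta$, then small $\tau,\eta\in(0,1)$, then $r_0\le1$, then $c_0$. There is nothing to prove unless $\rho^N\ge1/c_0$, so we may assume that $N$ is as large as needed.

Let $v=\Omega_N(d^0)/|\Omega_N(d^0)|$. We show by induction on $k\le c_0\rho^Nr$ that Lemma 3 applies with $n=N$ to all steps $j<k$, and that

$$
t_k\le\tau,\qquad \rho^Nr\sum_{j<k}\alpha_j^2\le D,\qquad v^\top\delta_N^j\ge\tfrac\theta2\rho^N\alpha_j^2r^2\quad(j<k). \tag{12}
$$

This is trivial for $k=0$. Assume it for some $k$.

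*Step 1: the curvature has hardly changed.* By (8), $\|d^j\|_\infty\le C\Lambda r$ for $j<k$. By (11), (12) and $\rho e^{-\beta}\ge\sqrt\rho$,

$$
\sum_{j<k}\|\delta^j\|_1\le C'r,\qquad \sum_{j<k}[\delta^j]\le C'e^{-\beta N}r .
$$

From $\|e^{j+1}\|_1\le(1+C\alpha_j)\|e^j\|_1+\|\delta^j\|_1$ we get $\|e^k\|_1\le C'r_0$. For small $r_0$, Lemma 2 therefore applies at $w^k$, with $\|e^k\|_1+\|d^k\|_1\le\eta$ and $\|d^k\|_\infty\le C\Lambda r$.

Summing (3) gives $[e^k-e^0]\le C'(\tau+e^{-\beta N})r$. By (6), $[d^k-d^0]\le C'(\tau+e^{-\beta N}+r)r$. For small $\tau,r_0$ and large $N$, (10) then yields

$$
|\Omega_n(d^k)-\Omega_n(d^0)|\le\tfrac\theta4\rho^nr^2\qquad\text{for all }n\le N. \tag{13}
$$

*Step 2: the expansion holds for every permitted step size.* Suppose $\sum_{i<n}|\delta_i^k|\le\eta$. For small $\eta$, (11) and (13) give

$$
|\delta_n^k-\alpha_k^2\Omega_n(d^0)|\le\tfrac\theta2\rho^n\alpha_k^2r^2. \tag{14}
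$$

If $n\ge1/\theta$, it follows that

$$
\tfrac\theta2\rho^n\alpha_k^2r^2\le|\delta_n^k|\le|e_n^{k+1}|+|e_n^k|+|d_n^k|\le C\Lambda r .
$$

Thus $\rho^n\alpha_k^2r^2\le C'r$, which is also trivially true for $n<1/\theta$. By (11), $\sum_{i\le n}|\delta_i^k|\le C'r\le\eta$. Induction on $n$ shows that Lemma 3 applies with $n=N$. Then (14) gives the last inequality of (12) for $j=k$.

*Step 3: the deviations add up.* Summing (3) at the terminal stage gives

$$
\tfrac\theta2\rho^Nr^2\sum_{j\le k}\alpha_j^2\le v^\top\sum_{j\le k}\delta_N^j=v^\top\Big(e_N^{k+1}-e_N^0-\sum_{j\le k}\alpha_jd_N^j\Big)\le C\Lambda r,
$$

where we used $t_{k+1}\le2$. This is the second inequality of (12) for $k+1$, and it fixes $D$. If $k+1\le c_0\rho^Nr$ and $c_0\le\tau^2/D$, the Cauchy-Schwarz inequality gives

$$
t_{k+1}^2\le(k+1)\sum_{j\le k}\alpha_j^2\le c_0D\le\tau^2 .
$$

This closes the induction.

Finally, (13) implies $\frac34\theta\rho^Nr^2\le|\Omega_N(d^k)|\le C\rho^N\|e^k\|_\infty^2$. This proves (i), after reducing $c_0$ if necessary.

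(ii) The rule ensures $\rho^N\alpha^2\|d\|_\infty^2\le\zeta\alpha\|d\|_\infty$, so Lemma 3 gives $\|\delta\|_1\le C\zeta\alpha\|d\|_\infty$. For small $\zeta$, (8) yields $\|e^+\|_{p,*}\le(1-c\alpha)\|e\|_{p,*}$ for $p=1$ and $p=\infty$. The case $p=1$ keeps the iterates in the domain of the lemmas. The case $p=\infty$ shows that halving $\|e\|_{\infty,*}$ from a level $R$ takes at most $C(1+\rho^NR)$ iterations. Summing over the levels gives the count.

For descent, note that $V=\mathcal L$ at feasible points, that $\nabla\mathcal L(w)^\top d=-d^\top M(w)d$, and that $\|\nabla\mathcal L(w)\|_2\le C\|d\|_2$. Taylor expansion of $\mathcal L$ gives $V(w^+)-V(w)\le-\alpha(1/L-C\zeta)\|d\|_2^2$. ∎

### B. Generic Unstable Systems

We now consider regulation to an unstable equilibrium. In Sections III-B to III-D, constants may depend on the system, the costs and a fixed direction $h$, but not on $N$.

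**Assumption 2.** The dynamics $f$, the stage cost and the terminal cost do not depend on $i$ or $N$. They are $C^3$ near the origin and vanish there. The costs are minimal at the origin, with positive definite Hessians. The pair $[A\ B]=f'(0)$ is stabilizable, $A$ has spectral radius $\rho>1$, and its eigenvalues of modulus $\rho$ are semisimple.

Let $\psi^\top A=a\psi^\top$ with $\psi\ne0$ and $|a|=\rho$, where $a$ and $\psi$ may be complex. Let $\mathcal T$ be the space of summable infinite sequences $h$ with $h_0^x=0$ and $h^x_{i+1}=Ah_i^x+Bh_i^u$. Define

$$
\sigma(x,u)=\tfrac12\psi^\top f''(0)[(x,u),(x,u)],\qquad q(h)=\sum_{i\ge0}a^{-i-1}\sigma(h_i).
$$

Fix a gain $\bar K$ that stabilizes $(A,B)$. The *initial guess in direction $h\in\mathcal T$ with amplitude $\epsilon$* is the feasible trajectory generated by

$$
u_i=u_i^*+\epsilon h_i^u+\bar K(x_i-x_i^*-\epsilon h_i^x).
$$

**Corollary 1.** *Let Assumption 2 hold and $q(h)\ne0$. For $|\bar x_0|\le c$, $0<\epsilon\le c$ and every $N$, problem (1) has a unique global minimizer, which satisfies Assumption 1 with uniform constants. From the initial guess above, SS with any step sizes that keep $V(w^k)\le V(w^0)$ needs at least $c\epsilon\rho^N$ iterations to reach $\|e^k\|_\infty<c\epsilon$. MS and DDP need at most $C$.*

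*Proof.* For $\bar x_0=0$, Assumption 1 holds with $w^*=0$, $\lambda^*=0$ and $E=0$. Changing the initial state adds a term of size $|\bar x_0|$ to (7), so

$$
\|w+d(w)\|_1+\|\lambda\|_1\le C(\|w\|_1^2+|\bar x_0|).
$$

By Brouwer's theorem, $w\mapsto w+d(w)$ has a fixed point. It is a KKT point with $\|w^*\|_1+\|\lambda^*\|_1\le C|\bar x_0|$. At this point $E$ and $J$ are $O(|\bar x_0|)$, and Assumption 1 follows with Lemma 1.

The Lagrangian is uniformly strongly convex on a fixed $\ell^2$ ball around the origin. Outside this ball, convexity of the costs gives $V\ge c$, whereas $V(w^*)\le C|\bar x_0|^2$. Hence all feasible points satisfy

$$
V(w)-V(w^*)\ge c\min(1,\|e\|_2^2). \tag{15}
$$

Put $\chi=\epsilon+|\bar x_0|$. The sequence $w^*+\epsilon h$, truncated at $N$, violates the dynamics by $O(\epsilon\chi)$ in $\ell^1$. The closed-loop estimate in the proof of Proposition 1 gives $e^0=\epsilon h+O(\epsilon\chi)$ in $\ell^1$, and then $d^0=-\epsilon h+O(\epsilon\chi)$. By (9) and Lemma 1,

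$$
\psi^\top\Omega_n(d^0)=\epsilon^2\big(a^nq(h)+O(1+\chi\rho^n)\big).
$$

So $w^0$ is $\theta$-curved for a fixed $\theta$. By (15), $V(w^k)\le V(w^0)$ implies $\|e^k\|_2\le C\epsilon$. Theorem 1 and Proposition 1 now apply. ∎

The exceptional systems can be described exactly. Let $\mathcal R$ be the reachable subspace of $(A,B)$.

**Proposition 2.** *Exactly one of the following holds.*

*(i) $q(h)\ne0$ on an open and dense subset of $\mathcal T$.*

*(ii) There is a quadratic form $p$ on $\mathcal R$ with $\sigma(x,u)=p(Ax+Bu)-ap(x)$ for all $x\in\mathcal R$ and all $u$.*

*For given $(A,B)$, case (ii) confines $f''(0)$ to a proper linear subspace.*

*Proof.* The form $q$ is continuous, so (i) holds if and only if $q\not\equiv0$. If (ii) holds, the sum defining $q$ telescopes to zero.

Conversely, let $q\equiv0$. For $x\in\mathcal R$, set $p(x)=-\sum_ia^{-i-1}\sigma(h_i)$ along any summable linear trajectory that starts at $x$. Prepending a fixed trajectory from $0$ to $x$ shows that this value does not depend on the choice. We can steer $x$ to zero in finite time with controls linear in $x$, so $p$ is a quadratic form. Splitting off the first stage gives $-ap(x)=\sigma(x,u)-p(Ax+Bu)$, which is (ii).

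Finally, the quadratic forms on $\mathcal R$ span a space of smaller dimension than those on $\mathcal R\times\mathbb R^{n_u}$. ∎

In case (ii), extend $p$ to $\mathbb R^{n_x}$ and put $z=\psi^\top x-p(x)$. For $x\in\mathcal R$, this coordinate obeys $z^+=az+\psi^\top Bu$ up to third-order terms. The dominant mode is then linear to second order, and no feedback is needed to make it so. The construction of $p$ is the usual one for storage functions [17].

### C. Exact Iteration Count

Let $\Omega(h)$ be the vector with states $\Omega_n(h)$ and zero controls. With $\|v\|_M^2=v^\top Mv$, define

$$
\omega=\|\Omega(e^0)\|_M\,/\,\|e^0\|_M .
$$

**Theorem 2.** *In the setting of Corollary 1, let $\bar x_0\to0$, $\epsilon\to0$ and $\epsilon\rho^N\to\infty$. Let SS minimize the cost exactly over $\alpha\in[0,1]$ in each iteration. For fixed $\xi\in(0,1)$, the number of iterations needed to reduce $V-V(w^*)$ to the fraction $\xi$ of its initial value is*

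$$
(1+o(1))\;2\omega\int_\xi^1\sqrt{s(1-s)}\,ds .
$$

*The coefficient of $\omega$ tends to $\pi/4$ as $\xi\to0$.*

*Proof.* Constants may depend on $\xi$, and all $o(1)$ terms are uniform in $k$. Put $\hat r=\|e^0\|_M$, $b_1=e^0/\hat r$ and $b_2=\Omega(e^0)/(\omega\hat r)$. The proof of Corollary 1 shows that $\hat r\asymp\epsilon$, $\omega\asymp\epsilon\rho^N$ and $|(b_2)_i|\le C\rho^{i-N}$. Hence $[b_2]=o(1)$. Since $h$ is summable, also $b_1^\top Mb_2=o(1)$.

Starting from $s_0=1$ and $y_0=0$, define

$$
s_{k+1}=(1-\alpha_k)s_k,\qquad y_{k+1}=(1-\alpha_k)y_k+\varphi_k,\qquad\varphi_k=\omega s_k^2\alpha_k^2 . \tag{16}
$$

We consider only indices with $s_k\ge\xi/2$.

*Step 1: reduction to a plane.* We claim that $\Delta_k=\|e^k/\hat r-s_kb_1-y_kb_2\|_1$ is $o(1)$. Assume inductively that $\Delta_0,\dots,\Delta_k$ are below a small constant. By (15), $\|e^k\|_2\le C\epsilon$, so $y_k\le C$ and $\|e^k\|_1\le C\epsilon$. As $J=o(1)$, we have $d^k=-e^k+o(\epsilon)$ in $\ell^1$. By (10),

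$$
\Omega_n(d^k)=s_k^2\,\Omega_n(e^0)+O\big(\rho^n\epsilon^2(\Delta_k+o(1))\big).
$$

Consider any $\alpha$ that does not increase the cost or satisfies $\omega\alpha^2\le1$. In the first case, Step 2 of the proof of Theorem 1 gives $\omega\alpha^2\le C$ and $\|\delta\|_1\le C\epsilon$. In the second case, Lemma 3 gives the same. Applying Lemma 3 with $\eta=C\epsilon$, and writing $\varphi=\omega s_k^2\alpha^2$, we obtain

$$
\|\delta/\hat r-\varphi b_2\|_1\le C(\Delta_k+o(1))\varphi .
$$

Hence $\Delta_{k+1}\le(1+C\varphi_k)\Delta_k+o(1)(\alpha_k+\varphi_k)$. By (16), $t_k\le\log(2/\xi)$ and $\sum_{j<k}\varphi_j\le2y_k/\xi\le C$. Since $\Delta_0=0$, Gronwall's inequality proves the claim.

*Step 2: the line search.* Put $m_k=s_k^2+y_k^2$. Near the iterates $\nabla^2\mathcal L=M+o(1)$, so the relative cost gap is $m_k+o(1)$. For the step sizes of Step 1, we have $\alpha=o(1)$, and the cost change divided by $\hat r^2$ is

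$$
-\alpha m_k+\varphi y_k+\tfrac12\varphi^2+o(\alpha+\varphi).
$$

At the minimizer this is nonpositive. Since $y_k\ge0$, it follows that $\varphi_k=o(1)$. Both for the minimizer and for trial steps $\alpha=O(1/\omega)$, the scaled cost change is therefore

$$
-\alpha\,(m_k+o(1))+\omega s_k^2\alpha^2\,(y_k+o(1)). \tag{17}
$$

*Step 3: the initial phase.* Fix a small $\bar y>0$. While $y_k<\bar y$, the trial step $\alpha'=m_k/(2\omega s_k^2\bar y)$ makes (17) at most $-\alpha'm_k(\frac12-o(1))$. No step below $\alpha'/3$ achieves this, so $\alpha_k\ge1/(6\omega\bar y)$. For small $\bar y$, (16) then gives $y_{k+1}-y_k\ge\alpha_k$. This phase thus ends after $O(\omega\bar y^2)$ iterations, with $y_k=\bar y+o(1)$ and $s_k=1-O(\bar y)$.

*Step 4: the main phase.* While $y_k\ge\bar y/2$, minimizing (17) gives

$$
\alpha_k=(1+o(1))\,\frac{m_k}{2\omega s_k^2y_k}.
$$

So (16) is a consistent Euler scheme, with vanishing time steps $\alpha_k$, for

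$$
\dot s=-s,\qquad \dot y=-y+\frac{m}{2y},\qquad m=s^2+y^2 .
$$

Along its solutions $\dot m=-m$. Hence $m=\Gamma s$ with $\Gamma=1+O(\bar y)$, that is, $y^2=s(\Gamma-s)$. This function of $s$ is concave, so the solution stays in $y\ge\bar y$ down to $s=\xi/2$, and the Euler scheme converges on this range.

The iteration count of this phase, divided by $\omega$, is up to $o(1)$

$$
\int\frac{2s^2y}{m}\,dt=\frac2\Gamma\int_{\xi/\Gamma}^{1-O(\bar y)}\sqrt{s(\Gamma-s)}\,ds .
$$

Letting $\bar y\to0$ completes the proof. ∎

In the limit, the iterates approach the solution along the semicircle $y^2=s(1-s)$. Its diameter is the initial error, and it bulges in the direction of the unstable mode at the end of the horizon.

### D. Exact Hessians and Other Search Directions

Under Assumption 2, suppose that $a=\rho$ is a simple eigenvalue and the only one of modulus $\rho$. We call the nonlinearities **reinforcing** if, for one sign of $\psi$ and some quadratic form $p$,

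$$
\sigma(x,u)+\rho\,p(x)-p(Ax+Bu)\quad\text{is positive definite.} \tag{18}
$$

This is a linear matrix inequality in $p$. By telescoping, it implies $q(h)>0$ for every nonzero $h\in\mathcal T$.

**Theorem 3.** *For reinforcing nonlinearities there is $\eta>0$, independent of $N$, with the following property. Let $w,w'$ be feasible, with controls $u,u'$ and $\|w\|_2,\|w'\|_2\le\eta$. Suppose that one of the following also has $\ell^2$ norm at most $\eta$:*

*(a) the feasible trajectory with controls $(u+u')/2$;*

*(b) the trajectory predicted for $u'$ by the dynamics linearized at $w$.*

*Then $|u_0'-u_0|\le C\rho^{-N/2}e^{\sqrt N}$.*

*Proof.* In case (a), let $h=(w'-w)/2$, and let $\delta$ be the states of $(w+w')/2$ minus those of the trajectory in (a). In case (b), let $w+h$ be the prediction and $\delta=x'-x-h^x$. In both cases $\delta_0=h_0^x=0$ and $|\delta_N|,|h_N|\le2\eta$. Taylor expansion gives

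$$
\delta_{i+1}=(A+\Delta_i)\delta_i+g_i,\qquad g_i=\tfrac12f''(0)[h_i,h_i]+O(\eta|h_i|^2),
$$

$$
h^x_{i+1}=Ah_i^x+Bh_i^u+O(\eta|h_i|),\qquad \sum_i|\Delta_i|^2\le C\eta^2 .
$$

Let $Av=\rho v$ with $\psi^\top v=1$. Define $\psi_N=\psi$, $\psi_i=(A+\Delta_i)^\top\psi_{i+1}$ and $\gamma_i=v^\top\psi_i$. The subspace $v^\perp$ is invariant under $A^\top$. In a suitable norm, $A^\top$ restricted to it has norm $\rho'<\rho$. Let $z_i$ be this norm of $\psi_i/\gamma_i-\psi\in v^\perp$. As long as $z_{i+1}\le1$,

$$
\gamma_i=\gamma_{i+1}\big(\rho+O(|\Delta_i|)\big),\qquad z_i\le\frac{\rho'z_{i+1}+C\eta}{\rho-C\eta}.
$$

Backward induction from $z_N=0$ gives $z_i\le C\eta$ and $\gamma_i>0$ for all $i$. Consequently

$$
\psi^\top\delta_N=\sum_{i<N}\psi_{i+1}^\top g_i=\sum_{i<N}\gamma_{i+1}\big(\sigma(h_i)+O(\eta|h_i|^2)\big).
$$

Telescoping $\gamma_ip(h_i^x)$ gives

$$
p(h_N)=\sum_{i<N}\gamma_{i+1}\big(p(Ah_i^x+Bh_i^u)-\rho\,p(h_i^x)+O(\eta|h_i|^2)\big).
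$$

Subtract the two identities and use (18). For small $\eta$ we get

$$
C\ge c\sum_{i<N}\gamma_{i+1}|h_i|^2\ge c\gamma_1|h_0|^2 .
$$

Finally, $\gamma_1\ge\rho^{N-1}\exp(-C\sum_i|\Delta_i|)\ge\rho^{N-1}e^{-C\eta\sqrt N}$, and $|u_0'-u_0|\le2|h_0|$. ∎

Suppose that the initial cost is below a small constant. Then (a) holds for any search direction, including Newton and quasi-Newton directions, if the cost along each step stays below its initial value. For quadratic costs, (b) holds for every descent step that also decreases the Gauss-Newton model, as in Levenberg-Marquardt and trust-region methods. All these SS methods need at least

$$
c\,|u_0^0-u_0^*|\,\rho^{N/2}e^{-\sqrt N}
$$

iterations to halve the error in the first control.

### E. Multiple Shooting vs. DDP

Feedback removes the effect of instability, but it cannot react to the gap of the last stage. This separates DDP from MS when a state constraint is handled by a barrier.

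Consider the constraint $s(x_N)=b^\top x_N-b_0\ge0$, and add the convex term $-\mu\log s(x_N)$ to the terminal cost. The symbols $V$ and $M$ still refer to the cost without this term. In this subsection $N$ is fixed. Constants may depend on the problem and on $\theta$, but not on $\mu$ or $r$.

**Assumption 3.** The functions $f_i,l_i$ are $C^3$, and $\nabla^2l_i\succ0$. The point $w^*$ is a KKT point of (1) with the added constraint, whose multiplier is $\nu^*>0$. Moreover $b^\top B^*_{N-1}\ne0$, and (5) holds with some $\kappa<1$ on $T_b=\{h\in T: b^\top h_N=0\}$.

**Theorem 4.** *Let Assumption 3 hold and $\theta>0$. Let $w^0$ be feasible with $r=\|w^0-w^*\|_2\le c$, $0<\mu\le r^2$ and $s(x^0_N)=\mu/\nu^*$. The barrier problem has a KKT point $w_\mu=w^*+O(\mu)$, and the following hold for $\mathrm{tol}<1$.*

*(i) Full-step MS keeps $s>0$ and reaches $\|w^k-w_\mu\|_2\le\mathrm{tol}$ within $C(1+\log(1/\mathrm{tol}))$ iterations.*

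*(ii) DDP with $\alpha=\min(1,\zeta\mu/\|d\|_2)$, for a small constant $\zeta$, does so within $C(1+r/\mu+\log(1/\mathrm{tol}))$ iterations.*

*(iii) Suppose that $b^\top f_{N-1}''(w^*_{N-1})[d^0_{N-1},d^0_{N-1}]\le-\theta r^2$. Then DDP with any step sizes in $[0,1]$ that keep $s>0$ satisfies*

$$
\|w^k-w_\mu\|_2\ge r/2\qquad\text{for all }k\le cr^2/\mu .
$$

*Proof.* Introduce the scaled slack $z=s(x_N)/\mu$, and put $\nu=\mu/s-\mu\,b^\top d_N/s^2$. Let $\hat b$ be the gradient of $w\mapsto s(x_N)$. The optimality conditions of the GGN subproblem become

$$
\begin{aligned}
M(w)d+\nabla V(w)+F'(w)^\top\lambda-\nu\hat b&=0,\\
F(w)+F'(w)d&=0,\\
s(x_N)+b^\top d_N&=\mu(2z-z^2\nu).
\end{aligned} \tag{19}
$$

We treat $z\in[0,2/\nu^*]$ as an independent variable. At $\mu=0$, (19) does not involve $z$, and it is the GGN system for the equality constraint $s=0$. It is nonsingular near $w^*$ because $b^\top B^*_{N-1}\neq0$. Thus $(d,\nu)$ is $C^1$ in $(w,z,\mu)$ and differs by $O(\mu)$ from its value at $\mu=0$, uniformly in $z$.

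(i) A full MS step is the map $\Psi_\mu(w,z)=(w+d,\,2z-z^2\nu)$. By (19), its values satisfy $s=\mu z$. The point $(w^*,1/\nu^*)$ is fixed by $\Psi_0$, and the Jacobian there is block triangular. One diagonal block is zero. The other is the matrix $J$ from the proof of Lemma 2, with $T_b$ in place of $T$, so its spectral radius is below one.

The implicit function theorem gives a fixed point $(w_\mu,z_\mu)=(w^*,1/\nu^*)+O(\mu)$. In a suitable norm, $\Psi_\mu$ contracts a ball around this point, with radius and factor independent of $\mu$. This proves (i).

(ii) The terminal Hessian is $\nabla^2l_N+bb^\top/(\mu z^2)$. Since $b^\top B_{N-1}\ne0$, some bounded gain $K$ satisfies $b^\top(A_{N-1}+B_{N-1}K)=0$. Comparison with this gain gives $P_{N-1}\preceq CI$, uniformly in $\mu$ and $z$. The Riccati recursion then shows that all $K_i$ are bounded and that

$$
|b^\top(A_{N-1}+B_{N-1}K_{N-1})|\le C\sqrt\mu .
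$$

For iterates within $O(r)$ of $w^*$, (4) and $\sqrt\mu\le r$ now give

$$
\|\delta\|_2\le C\alpha^2\|d\|_2^2,\qquad b^\top\delta_N=\tfrac12\alpha^2\,b^\top f''_{N-1}(w^*_{N-1})[d_{N-1},d_{N-1}]+O(\alpha^2r^3). \tag{20}
$$

The DDP update of the scaled slack is

$$
z^+=z+\alpha(z-z^2\nu)+b^\top\delta_N/\mu . \tag{21}
$$

A DDP step therefore differs from the damped map $(1-\alpha)\,\mathrm{id}+\alpha\Psi_\mu$ by $O(\alpha^2\|d\|_2^2/\mu)$. Under the stated rule this is $O(\zeta\alpha\|d\|_2)$. The distance $R$ to $(w_\mu,z_\mu)$ satisfies $\|d\|_2\le CR$, so for small $\zeta$ it contracts by $1-c\alpha$. Halving it takes at most $C(1+R/\mu)$ iterations, and summing over the levels proves (ii).

(iii) Fix a small $\tau\in(0,1)$. Assume inductively that $t_k\le\tau$, and that $z_j\le2/\nu^*$ and $\|w^j-w^0\|_2\le r/4$ for $j\le k$. By (20), each step $j\le k$ has length at most $C\alpha_jr$. Hence $d^j=d^0+O(\tau r+\mu)$ and $\nu_j\ge\nu^*/2$. For small $\tau$ and $r$, (20) gives

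$$
b^\top\delta_N^j\le-\tfrac\theta4\alpha_j^2r^2\qquad(j\le k).
$$

Since $2z-z^2\nu\le1/\nu$, (21) gives $z_{k+1}\le2/\nu^*$. Since $z-z^2\nu\le1/(4\nu)$ and $t_{k+1}\le2$, summing (21) gives

$$
0<z_{k+1}\le\frac2{\nu^*}-\frac{\theta r^2}{4\mu}\sum_{j\le k}\alpha_j^2 .
$$

By the Cauchy-Schwarz inequality, $t_{k+1}^2\le8(k+1)\mu/(\nu^*\theta r^2)$. This is at most $\tau^2$ if $k+1\le cr^2/\mu$. Then $\|w^{k+1}-w^0\|_2\le C\tau r\le r/4$, which closes the induction. As $\|w_\mu-w^*\|_2\le Cr^2\le r/4$, the claim follows. ∎

**Remark 1.** Suppose that $b^\top f''_{N-1}(w^*_{N-1})[h_{N-1},h_{N-1}]<0$ for some $h\in T_b$, which is an open condition. Since $J-I$ is invertible on $T_b$, the manifold $\{F=0,\ s=\mu/\nu^*\}$ contains points

$$
w^0=w^*+\epsilon(J-I)^{-1}h+O(\epsilon^2+\mu).
$$

Their GGN step is $\epsilon h+O(\epsilon^2+\mu)$. For small fixed $\epsilon$, part (iii) thus applies as $\mu\to0$, and DDP needs $\Theta(1/\mu)$ iterations.

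A minimal instance has $N=1$, $\bar x_0=0$, $s(x_1)=x_1$, two controls $(u,u')$ and

$$
x_1=x_0+u-\tfrac12u'^2,\qquad V=\tfrac12\big(x_0^2+x_1^2+(u+1)^2\big)+u'^2 .
$$

Here $w^*=0$, $\nu^*=1$ and $\kappa=1/2$.

## IV. Further Remarks & Discussion

### A. Step-Size Rules

Corollary 1 covers Armijo backtracking, Wolfe and exact line searches on $[0,1]$, as well as nonmonotone rules that stay below the initial cost. The step sizes may even be chosen with full knowledge of the problem. Theorem 4(iii) requires only that the barrier stays finite. The iteration counts stated for MS refer to full steps, so no merit function is involved.

### B. Scope

The results are local, but the neighbourhoods do not shrink with $N$ or $\mu$. They hold in exact arithmetic, so the slowdown is unrelated to rounding errors.

The lower bounds concern the iterations specified above and are not oracle lower bounds. They do not cover unbounded excursions of the iterates, continuation in $N$ or $\mu$, or curved searches with repeated corrections. They also do not cover DDP variants with infeasible slack variables.

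## V. Illustrative Example

The benchmark of [1], which goes back to [18], is

$$
\dot x_1=x_2+u(0.7+0.3x_1),\qquad \dot x_2=x_1+u(0.7-1.2x_2).
$$

One stage consists of ten classical Runge-Kutta steps of length $0.025$. Near the origin the costs are quadratic, with Hessians $0.5I$ for the states, $0.8$ for the control and $10I$ for the terminal state. In the coordinates $z=x_1+x_2$ and $v=x_1-x_2$,

$$
\dot z=z+1.4u-0.45uz+0.75uv,\qquad \dot v=-v+0.75uz-0.45uv .
$$

Let $R(m)=\big(\sum_{j=0}^4(0.025m)^j/j!\big)^{10}$, so that $\rho=R(1)\approx1.284025$ and $R'(1)\approx0.321006$. The linearized discrete dynamics are $z_+=\rho z+1.4(\rho-1)u$ and $v_+=R(-1)v$. Thus Assumption 2 holds with $\psi^\top x=z$.

Up to third-order terms and a multiple of $uv$, the nonlinear update of $z$ is $R(m)z+1.4u(R(m)-1)/m$ with $m=1-0.45u$. For $v=0$, this gives

$$
\sigma=-0.45\big(R'(1)uz+1.4(R'(1)-\rho+1)u^2\big)=k_0\,(k_1z^2+k_2zz_++k_3z_+^2),
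$$

where $k_0=0.45/(1.4(\rho-1)^2)$ and

$$
\begin{aligned}
k_1&=\rho^2(\rho-1)-\rho R'(1)\approx0.056098,\\
k_2&=(\rho+1)R'(1)-2\rho(\rho-1)\approx0.003795,\\
k_3&=\rho-1-R'(1)\approx-0.036981 .
\end{aligned}
$$

Take $p=-0.04k_0z^2+p_2v^2$. For $v=0$, the form (18) has the rounded coefficients

$$
k_0\,(0.00474z^2+0.00379zz_++0.00302z_+^2).
$$

It is positive definite, with a margin far above the rounding. The term $p_2(\rho-R(-1)^2)v^2$ absorbs the cross term $uv$ for large $p_2$.

The nonlinearities are therefore reinforcing. For small initial states, Theorem 3 applies, and Corollary 1 and Theorem 2 apply to every nonzero direction $h\in\mathcal T$. The initial state $(0.42,0.45)$ used in [1] is not claimed to lie in this range.

Consider the direction with $z=1$ at stage one and all other states zero. Then $q(h)\approx0.02082$ and $\|h\|_M\approx3.695$, and $\|\Omega(h)\|_M\approx2.321\,q(h)\rho^N$ for large $N$. Hence

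$$
\tfrac\pi4\,\omega\approx0.0103\,\epsilon\,\rho^N .
$$

For $\epsilon=0.01$, this expression is below one at the horizon $N=20$ used in [1]. It is about $340$ at $N=60$ and about $7\cdot10^6$ at $N=100$. These numbers evaluate the asymptotic formula and are not simulation results.

## VI. Conclusions and Outlook

The forward sweep does not affect the local rate of a GGN method, but it can change the order of the iteration count. On generic unstable systems, single shooting needs a number of iterations proportional to the open-loop amplification, and with exact line search this number has an explicit asymptotic formula. DDP avoids this cost, but an active state barrier can force it to take $\Theta(1/\mu)$ iterations. Multiple shooting avoids both.

Two questions remain open. One is the sharp exponent for exact-Hessian single shooting. The other is the growth law for marginally stable systems.
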